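\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{Strategyproof Multi-UAV Placement in the Plane via Adjustable Altitude or Extra UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Several unmanned aerial vehicles (UAVs) are to serve $n$ selfish users, who report their ground locations and then connect to the nearest UAV. For users in the plane, no deterministic strategyproof mechanism with a bounded approximation ratio was known, even for two UAVs. We give two ways around this difficulty, neither of which uses payments.
First, if a UAV may hover above the minimum altitude, a deterministic strategyproof mechanism places exactly two UAVs with ratio $4+4\sqrt2$ for the service radius. For equal weights and a fixed path-loss exponent, its ratio for the social cost is $O(n)$.
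Second, at a fixed altitude and for every $k$, a deterministic, anonymous and strategyproof mechanism serves equally weighted users with $O(k\log(2+n/k))$ UAVs, at no more social cost than the best placement of $k$ UAVs. One placement achieves this for all convex nondecreasing cost functions at once. For $k\ge2$, this simultaneous guarantee requires a fleet of that order even when locations are public.
Finally, we extend the second result to weighted users, every fixed dimension, and finite metrics of bounded doubling dimension.
\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{erial} base stations are most useful when a crowd is far from the ground network or the network has failed. In these situations the operator may have to ask the users where they are. A user's transmit power grows with his distance from the UAV that serves him, so he will give a false location whenever that brings a UAV closer.

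Xu, Duan and Li \cite{xu} formulated this problem as the UAV placement game. For one UAV they showed that the weighted median is strategyproof and has a constant approximation ratio for each path-loss exponent. For $k$ UAVs, with each user served by the nearest, they proposed a percentile mechanism but gave no ratio. A small example shows why. Let $n-1$ equally weighted users stand at $(0,0)$ and one at $(D,0)$, and let $k=2$. The percentile mechanism sends both UAVs to the origin, while the optimum has a UAV directly above every user. The ratio grows without limit as $D$ increases.

This defect is hard to repair. A good mechanism must give a UAV to a user who is far enough from the others. A user who is almost far enough will then exaggerate. Moreover, the meaning of ``far enough'' depends on the other users, who can change it by their own reports. Already on a line, no deterministic anonymous strategyproof mechanism for $k\ge3$ facilities has a bounded ratio \cite{ft}. Here and below, \emph{bounded} means bounded independently of the size of the service area, although possibly depending on $n$.

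A UAV operator has two resources that this impossibility leaves out. It can raise a UAV, which acts as a common charge on everyone who uses it, and it can launch more UAVs. We show that each resource yields deterministic guarantees in the plane. Our main contributions are as follows.

\begin{itemize}
\item \emph{Mechanism design for the two-UAV placement game with adjustable altitude:}
In Section \ref{sec:two} we place exactly two UAVs strategyproofly, with ratio $4+4\sqrt2$ for the service radius. The mechanism is not anonymous. It is built from an anonymous mechanism that adds one UAV to any $s\ge1$ fixed stations, with ratio $O(s)$ for the service radius.

\item \emph{Mechanism design for the multi-UAV placement game at a fixed altitude:}
In Section \ref{sec:many} we keep the cost model of \cite{xu} unchanged. Let $W$ be the total user weight divided by the smallest weight. With $O(k\log(2+W/k))$ UAVs, an anonymous strategyproof mechanism matches or beats the social cost of the best $k$ UAVs. It does not need to know the path-loss exponent, because the same placement works for every convex nondecreasing cost of distance. For equal weights and $k\ge2$, this simultaneous guarantee needs as many UAVs, up to a constant factor, even without incentive constraints.

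\item \emph{Extensions to other spaces and private weights:}
In Section \ref{sec:ext} we extend both results to every fixed dimension. We also extend the second to finite doubling metrics, and to private weights with a known bound on their ratio.
\end{itemize}

Section \ref{sec:model} gives the model, and Section \ref{sec:concl} states what remains open. The longer proofs are in the appendices.

\subsection{Related work}

Approximate mechanism design without money was initiated in \cite{pt}, and multi-dimensional percentile mechanisms were analyzed in \cite{sui}. Besides the impossibility quoted above, Fotakis and Tzamos \cite{ft} proved that the best deterministic ratio for two facilities on a line, with linear costs and $n\ge5$, is $n-2$. They also proved that no bounded ratio is possible for two facilities on a star.

Randomization helps when costs are linear or concave. For linear costs, constant ratios are known for two facilities in any metric \cite{lu} and for three facilities on a line \cite{aziz}; see also \cite{jia}. For concave costs, ratio $n$ is known for any number of facilities on a line \cite{concave}. These mechanisms are strategyproof in expectation for those costs, whereas transmit power is convex in distance. Other approaches force selected users to connect to a specified facility \cite{imposing}, or take one facility to be already in place \cite{qin}.

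Lifting a facility into an extra dimension is not our idea. Gomes et al.\ \cite{gomes} and Nguyen et al.\ \cite{nguyen} use it for a single facility. On a line, they place the facility above the midpoint of the reports at a height of half their range. Mechanism \ref{m1} uses this rule in each coordinate. What we add is a strategyproof way to disregard the users who are served elsewhere. Fullerton et al.\ \cite{fullerton} lift two facilities above a line of users, but obtain only approximate strategyproofness. Using degraded service as a payment is known as money burning \cite{hr}.

Comparing a mechanism with extra resources to an optimum without them is in the spirit of \cite{bk}. Without incentives, Kumar and Kleinberg \cite{kk} used $O(k\log n)$ facilities to approximate all symmetric norms at once; see also \cite{golovin}. Our lower bound is a multi-scale example in that tradition, included for completeness. Opening centers in heavy grid cells is a standard clustering technique \cite{fs}. Our addition is a test for heaviness that a user cannot manipulate to his own benefit.

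\section{System Model and Problem Formulation}\label{sec:model}

The ground $I$ is the plane or a rectangle $[0,2A]\times[0,2B]$. User $i\in N=\{1,\dots,n\}$ has a private location $x_i\in I$ and a public weight $w_i$. We scale the weights so that the smallest is $1$. We write $w(S)$ for the total weight of $S\subseteq N$, and put $W=w(N)$ and $\x=(x_1,\dots,x_n)$. Equal weights give $W=n$.

A UAV $(y,z)$ hovers above $y\in I$ at altitude $z\ge z_0$, where $z_0\ge0$ is the minimum altitude. A placement $F$ is a finite nonempty set of UAVs. The \emph{effective distance} from a ground point $x$ to $F$ is
\[
\delta(x,F)=\min_{(y,z)\in F}\sqrt{\|x-y\|^2+z^2-z_0^2}.
\]
Every user is free to connect to the nearest UAV. As in \cite{xu}, his cost is the transmit power
\[
c_i(F)=w_i\big(\delta(x_i,F)^2+z_0^2\big)^{\alpha/2},
\]
where $\alpha\ge2$ is the path-loss exponent. In the \emph{fixed-altitude} game all UAVs have $z=z_0$, so $\delta$ is the ground distance. In the \emph{adjustable-altitude} game any $z\ge z_0$ is allowed.

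A mechanism $f$ maps reported profiles to placements. All our mechanisms are deterministic. A mechanism is \emph{anonymous} if relabeling the users, together with their weights, does not change the placement.

\begin{definition}
A mechanism $f$ is strategyproof if
\[
\delta(x_i,f(\x))\le\delta(x_i,f(\x'))
\]
for every user $i$ and all profiles $\x,\x'$ that differ only in his report.
\end{definition}

This condition makes truthful reporting optimal for every cost that is nondecreasing in $\delta$.

The \emph{social cost} and the \emph{service radius} of a placement are
\[
SC(F)=\sum_{i\in N}c_i(F),\qquad R(F)=\max_{i\in N}\delta(x_i,F).
\]
Let $OPT_k$ be the least social cost of $k$ UAVs. Raising a UAV never improves either objective, so a placement used as a benchmark may be assumed to lie at altitude $z_0$.

If $R(F)\le\gamma R(F^*)$ with $\gamma\ge1$, then
\begin{equation}\label{eq:radius}
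SC(F)\le W\gamma^\alpha\big(R(F^*)^2+z_0^2\big)^{\alpha/2}\le W\gamma^\alpha SC(F^*).
\end{equation}

\section{Two-UAV Placement Game with Adjustable Altitude}\label{sec:two}

We first add one UAV to a set $G\subset I$ of $s\ge1$ fixed stations, each at altitude $z_0$. The new UAV should follow the users who are far from the stations and disregard those who are close. The difficulty is to make this distinction without rewarding a user who pretends to be on its other side.

\subsection{Design and analysis of the mechanism with fixed stations}

Let $E=\{\pm e_1,\pm e_2\}$ be the four coordinate directions, and let $r_i$ be the ground distance from report $x_i$ to $G$. The \emph{shadow} of user $i$ in direction $e\in E$ is the real interval
\[
J_{i,e}=\big[\,e\cdot x_i-\sqrt2\,r_i,\ e\cdot x_i\,\big].
\]
Put $S_e=\bigcup_{i\in N}J_{i,e}$.

\begin{mechanism}\label{m1}
Let $a$ be a user with the largest $r_a$, breaking ties lexicographically by location. For each $e\in E$, take the connected component of $S_e$ that contains $J_{a,e}$. Let $u_e$ be its right endpoint, and let $p_e$ be the sum of the squared lengths of the components to its right. Add to the stations the UAV $(y,z)$ given by
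\begin{align*}
y&=\tfrac12\big(u_{e_1}-u_{-e_1},\ u_{e_2}-u_{-e_2}\big),\\
z^2&=z_0^2+\tfrac14\sum_{l=1}^2(u_{e_l}+u_{-e_l})^2+\tfrac12\sum_{e\in E}p_e.
\end{align*}
\end{mechanism}

Each coordinate of $y$ is the mean of two reported coordinates, so $y\in I$. The terms $p_e$ are the altitude charged for disregarding other users.

\begin{theorem}\label{t1}
Mechanism \ref{m1} is anonymous and strategyproof. Its service radius is at most $\sqrt2\,\big(2+(2+\sqrt2)s\big)$ times that of any placement consisting of the stations and one UAV.
\end{theorem}

\begin{proof}
Anonymity is immediate. Let $\Psi_{\x}(x)=\|x-y\|^2+z^2-z_0^2$ be the squared effective distance from $x$ to the new UAV. Expanding the squares gives
\[
\Psi_{\x}(x)=\tfrac12\sum_{e\in E}\big[(u_e-e\cdot x)^2+p_e\big].
\]
For a finite union $S$ of compact intervals, let $q(S)$ be the sum of the squared lengths of its components. Then $q$ is nondecreasing under inclusion, and $q(S)$ is at most the square of the total length of $S$. Define
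\[
\Phi_{\x}(x)=\tfrac12\sum_{e\in E}q\big(S_e\cap[e\cdot x,\infty)\big).
\]

\emph{Step 1: $\Phi_{\x}\le\Psi_{\x}$ everywhere.}
Fix $e$ and put $t=e\cdot x$. If $t\le u_e$, then $S_e\cap[t,\infty)$ is contained in the union of $[t,u_e]$ and the components to the right of $u_e$. If $t>u_e$, it is contained in those components alone. In both cases
\begin{equation}\label{eq:q}
q\big(S_e\cap[t,\infty)\big)\le(u_e-t)^2+p_e .
\end{equation}
Equality holds when $t$ lies in the component that contains $J_{a,e}$.

\emph{Step 2: every truthful user $i$ has}
\begin{equation}\label{eq:cost}
\delta(x_i,f(\x))^2=\min\{r_i^2,\Phi_{\x}(x_i)\}.
\end{equation}
The left side equals $\min\{r_i^2,\Psi_{\x}(x_i)\}$. If $J_{i,e}$ meets $J_{a,e}$ for every $e$, then (\ref{eq:q}) is an equality at $x_i$ in every direction, and (\ref{eq:cost}) follows.

Otherwise the two shadows are disjoint in some direction $e$. Since $r_a\ge r_i$, this gives $|e\cdot(x_a-x_i)|>\sqrt2\,r_i$. Choose $e'\in\{e,-e\}$ with $e'\cdot x_a>e'\cdot x_i$. The interval $J_{a,e'}\cap[e'\cdot x_i,\infty)$ has length
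\[
\min\{\sqrt2\,r_a,\ e'\cdot(x_a-x_i)\}\ge\sqrt2\,r_i .
\]
Hence $\Psi_{\x}(x_i)\ge\Phi_{\x}(x_i)\ge r_i^2$, and both sides of (\ref{eq:cost}) equal $r_i^2$.

\emph{Step 3: strategyproofness.}
The truthful shadow $J_{i,e}$ meets $[e\cdot x_i,\infty)$ only in the endpoint of that ray. Deleting user $i$'s shadows therefore leaves $\Phi_{\x}(x_i)$ unchanged. If he misreports, the other users' shadows stay the same, and his new shadows can only increase this value. So the resulting profile $\x'$ satisfies
\[
\Phi_{\x}(x_i)\le\Phi_{\x'}(x_i)\le\Psi_{\x'}(x_i),
\]
where the second inequality is Step 1 at $\x'$. His true distance to the stations is still $r_i$. By (\ref{eq:cost}), he does not gain.

\emph{Step 4: the ratio.}
Suppose that the stations and a UAV above $y^*$ have service radius $\rho$. A user with $r_i\le\rho$ already satisfies the bound. Any other user $i$ is within $\rho$ of $y^*$. Fix $e$.

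The shadows of all users within $\rho$ of $y^*$ cover length at most $2\rho$ of the ray $[e\cdot x_i,\infty)$. The shadows of all users within $\rho$ of a station $v$ lie in
\[
[\,e\cdot v-(1+\sqrt2)\rho,\ e\cdot v+\rho\,].
\]
Thus $S_e\cap[e\cdot x_i,\infty)$ has length at most $\ell=(2+(2+\sqrt2)s)\rho$. Summing over the four directions gives $\Phi_{\x}(x_i)\le2\ell^2$, and (\ref{eq:cost}) completes the proof.
\end{proof}

\subsection{Design and analysis of the two-UAV mechanism}

\begin{mechanism}\label{m2}
Place the first UAV at $(x_1,z_0)$. Place the second by Mechanism \ref{m1} with $G=\{x_1\}$.
\end{mechanism}

\begin{theorem}\label{t2}
Mechanism \ref{m2} is strategyproof. Its service radius is at most $\gamma=4+4\sqrt2$ times that of any two UAVs, and its social cost is at most $W\gamma^\alpha OPT_2$.
\end{theorem}

\begin{proof}
User $1$ obtains effective distance zero by reporting truthfully. No other user can change $G$, so Theorem \ref{t1} gives strategyproofness.

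Let two discs of radius $\rho$ cover the users, with $x_1$ in the first. Users in the first disc have $r_i\le2\rho$, so they satisfy the bound. In each direction, all their shadows lie in one interval of length $(2+2\sqrt2)\rho$.

Now let user $i$ be in the second disc. The shadows of users in that disc cover length at most $2\rho$ of $[e\cdot x_i,\infty)$. Therefore
\[
\Phi_{\x}(x_i)\le2(4+2\sqrt2)^2\rho^2=\gamma^2\rho^2 .
\]
The two claims follow from (\ref{eq:cost}) and (\ref{eq:radius}).
\end{proof}

\section{Multi-UAV Placement Game at a Fixed Altitude}\label{sec:many}

We now keep every UAV at altitude $z_0$ and compete with the best $k$ UAVs, for any $k$, by using a larger fleet.

\subsection{Design and analysis of the strategyproof mechanism}

For each $j\in\mathbb Z$, consider the grid squares $v+[0,2^{j-1})^2$ with $v\in2^{j-1}\mathbb Z^2$. Their nonempty intersections with $I$ are the \emph{cells of level $j$}. The \emph{anchor} $a_Q$ of a cell $Q$ is its corner $v$. We use only the following properties, where $\Gamma(t)=(4t+2)^2$.

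\begin{itemize}
\item[(H1)] The level-$j$ cells partition $I$, and each lies in one cell of level $j+1$.
\item[(H2)] A level-$j$ cell contains its anchor, and all its points are at distance less than $2^j$ from the anchor. Every anchor of level $j+1$ is also an anchor of level $j$.
\item[(H3)] For $t\ge1$, a closed ball of radius $t2^j$ meets at most $\Gamma(t)$ cells of level $j$.
\end{itemize}

Fix $k\ge1$ and $\varepsilon\in(0,1]$. Put $m=2k\lceil\Gamma(7/\varepsilon)\rceil$, and let $h$ be the least nonnegative integer with $2^h\ge2W/m$.

For $S\subseteq N$, let $\nu_j(S)$ be the number of level-$j$ cells that contain a report from $S$. Let $\tau_j(S)$ be the least weight of users in $S$ that can be left uncovered by at most $2m$ level-$j$ cells. It is found by taking the heaviest cells. Both quantities are nondecreasing in $S$ and, by (H1), nonincreasing in $j$.

The \emph{window} $B_Q$ of a level-$j$ cell $Q$ is the closed ball of radius $5\cdot2^j$ around $a_Q$. Let $O_Q$ be the set of users who report outside this window. We call $Q$ \emph{approved} if $B_Q$ contains a report and
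\begin{equation}\label{eq:test}
2m\,w(N\setminus O_Q)\ge\tau_j(O_Q),\qquad \nu_{j+h}(O_Q)\le m .
\end{equation}
The first inequality compares the weight inside the window with a threshold set by the users outside it. The second prevents the mechanism from working at needlessly fine scales. Neither depends on where a user stands inside the window.

\begin{mechanism}\label{m3}
Let $M(\x)$ be the closure of the set of anchors of approved cells, over all levels. For each distinct reported location, place a UAV at altitude $z_0$ above a nearest point of $M(\x)$, using a fixed tie-breaking rule. UAVs at the same point are merged.
\end{mechanism}

The set $M(\x)$ is nonempty, because a window that contains all reports belongs to an approved cell.

\begin{theorem}\label{t3}
Mechanism \ref{m3} is anonymous and strategyproof, and it uses
\[
O\big(k\varepsilon^{-2}\log(2+W/k)\big)
\]
UAVs. Its placement $F$ satisfies
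\begin{equation}\label{eq:main}
\sum_{i\in N}w_i\,g\big(\delta(x_i,F)\big)\le\sum_{i\in N}w_i\,g\big(\varepsilon\,\delta(x_i,F^*)\big)
\end{equation}
for every placement $F^*$ of at most $k$ UAVs and every convex nondecreasing $g:[0,\infty)\to\mathbb R$. In particular, $SC(F)\le OPT_k$ for all $\alpha\ge2$ and $z_0\ge0$, and $R(F)\le\varepsilon R(F^*)$.
\end{theorem}

\begin{proof}
Anonymity is immediate. We first prove strategyproofness. Let $\x'$ differ from $\x$ only in the report of user $i$. By Lemma \ref{l1} in Appendix \ref{app1}, for every anchor approved at $\x'$, some anchor approved at $\x$ is at least as close to $x_i$. Hence $x_i$ is at least as close to $M(\x)$ as to $M(\x')$. Reporting truthfully gives him a nearest point of $M(\x)$, while every UAV placed at $\x'$ is above a point of $M(\x')$. So he cannot gain.

The bound on the number of UAVs follows from Lemma \ref{l2} in Appendix \ref{app2}.

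We next prove (\ref{eq:main}). Subtracting a constant, assume $g(0)=0$. Write
\[
d_i=\delta(x_i,F),\qquad b_i=\tfrac{\varepsilon}{3}\,\delta(x_i,F^*).
\]
If there are at most $m$ distinct reports, every occupied cell of every level is approved. Then all $d_i$ are zero and we are done.

Otherwise let $L$ be the least level with $\nu_L(N)\le m$. It exists because $\nu_j(N)$ is the number of distinct reports for small $j$, and is at most $\Gamma(1)$ for large $j$. Put $\rho=2^{L-h}$.

The users with $b_i\le2^{j+1}$ lie in at most $k$ balls of radius $(6/\varepsilon)2^j$. By (H3), they occupy at most $m/2$ cells of level $j$. This has two consequences. First, for every $j$,
\begin{equation}\label{eq:tail}
\tau_j(N)\le w\{i:b_i>2^{j+1}\}.
\end{equation}
Second, more than $m$ cells of level $L-1$ are occupied and every weight is at least $1$, so
\begin{equation}\label{eq:far}
w\{i:b_i>2^h\rho\}\ge m/2 .
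\end{equation}

Consider a level $j\ge L-h$. The second inequality in (\ref{eq:test}) holds for all its cells. An occupied cell of weight at least $\tau_j(N)/(2m)$ also satisfies the first, so its users have $d_i<2^j$.

The remaining cells have total weight at most $2\tau_j(N)$. Indeed, those among the $2m$ heaviest cells contribute at most $\tau_j(N)$, and all the others together contribute at most $\tau_j(N)$.

Given $r\ge\rho$, apply this with $2^j\le r<2^{j+1}$. Together with (\ref{eq:tail}), it yields
\[
w\{i:d_i>r\}\le2\,w\{i:b_i>r\}.
\]
Integrating against $dg$ gives
\begin{align*}
\sum_iw_ig(d_i)&\le Wg(\rho)+\int_\rho^\infty w\{i:d_i>r\}\,dg(r)\\
&\le Wg(\rho)+2\sum_iw_ig(b_i).
\end{align*}
By convexity, the choice of $h$, and (\ref{eq:far}),
\[
Wg(\rho)\le W2^{-h}g(2^h\rho)\le\tfrac m2\,g(2^h\rho)\le\sum_iw_ig(b_i).
\]
Since $3g(b_i)\le g(3b_i)$, this proves (\ref{eq:main}).

For the social cost take $g(r)=(r^2+z_0^2)^{\alpha/2}$. For the radius take $g(r)=\max\{0,r-\varepsilon R(F^*)\}$.
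\end{proof}

\subsection{Lower bound on the number of UAVs}

The next theorem does not assume strategyproofness. It shows that, for the simultaneous guarantee of Theorem \ref{t3} with equal weights and $k\ge2$, truthfulness costs only a constant factor in fleet size.

\begin{theorem}\label{t4}
Fix $\beta\ge1$. For all $n\ge k\ge2$ there is a profile of $n$ equally weighted users with the following property. Suppose that a placement $F$ satisfies
\[
\sum_ig(\delta(x_i,F))\le\beta\sum_ig(\delta(x_i,F^*))
\]
for every nonnegative convex nondecreasing $g$ and every $F^*$ with at most $k$ UAVs. Then $|F|=\Omega(k\log(2+n/k))$, where the constant depends only on $\beta$.
\end{theorem}

The proof is in Appendix \ref{app3}.

\section{Extensions to Other Spaces and Private Weights}\label{sec:ext}

\subsection{Higher dimensions and doubling metrics}

For users in $\mathbb R^d$ and one additional altitude coordinate, run Mechanisms \ref{m1} and \ref{m2} with all $2d$ coordinate directions and the same shadows. Steps 1--3 of the proof of Theorem \ref{t1} are unchanged. The bound $2\ell^2$ in Step 4 becomes $d\ell^2$, so the two-UAV ratio for the service radius becomes $(4+2\sqrt2)\sqrt d$.

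Mechanism \ref{m3} needs no coordinates. In a general metric space, facilities are points of the space and $\delta$ is the distance to the nearest one. The space has doubling dimension at most $D\ge1$ if every ball is covered by $2^D$ balls of half its radius.

\begin{theorem}\label{t5}
In $\mathbb R^d$, and in every public finite metric space of doubling dimension at most $D$, there is an anonymous strategyproof mechanism satisfying (\ref{eq:main}). It uses $O_d(k\varepsilon^{-d}\log(2+W/k))$ facilities in the first case and $(2/\varepsilon)^{O(D)}k\log(2+W/k)$ in the second.
\end{theorem}

\begin{proof}
The proofs of Theorem \ref{t3} and Lemmas \ref{l1} and \ref{l2} use only (H1)--(H3), the triangle inequality, and the existence of nearest points in closed sets. In $\mathbb R^d$, grid cubes of side $2^{j-1}/\sqrt d$ satisfy (H1)--(H3) with $\Gamma(t)=(4\sqrt d\,t+2)^d$.

In a finite metric we use the standard net tree. Let $Y_j$ be the whole space for all sufficiently small $j$. Going upward, let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise distances at least $2^{j-1}$. Attach each point of $Y_{j-1}$ to a nearest point of $Y_j$. The descendants of a point of $Y_j$ form a level-$j$ cell anchored at that point.

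Properties (H1) and (H2) hold because $\sum_{l\le j}2^{l-1}=2^j$. The cells that meet a ball of radius $t2^j$ have their anchors in a ball of radius $(t+1)2^j$. That ball is covered by at most $(16t+16)^D$ balls of radius $2^{j-3}$, each containing at most one level-$j$ anchor. Thus (H3) holds with $\Gamma(t)=(16t+16)^D$. Lemma \ref{l2} gives the stated numbers of facilities.
\end{proof}

\subsection{Private weights}

Return to the plane, and suppose that the operator knows only that all weights lie in $[1,\kappa]$. Run Mechanism \ref{m3} with unit weights and $\varepsilon=\kappa^{-1/2}$. It never asks for the weights, remains strategyproof, and uses $O(\kappa k\log(2+n/k))$ UAVs.

The function $g(r)=(r^2+z_0^2)^{\alpha/2}-z_0^\alpha$ is convex in $r^2$ and vanishes at zero, so $g(\varepsilon r)\le g(r)/\kappa$. By (\ref{eq:main}) with unit weights,
\[
\sum_iw_ig(\delta(x_i,F))\le\kappa\sum_ig(\varepsilon\delta(x_i,F^*))\le\sum_iw_ig(\delta(x_i,F^*)).
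\]
Hence the true weighted social cost is still at most $OPT_k$.

\section{Conclusions}\label{sec:concl}

We gave deterministic strategyproof mechanisms with provable guarantees for placing several UAVs above users in the plane. Adjustable altitude gives a constant ratio for the service radius with exactly two UAVs. At a fixed altitude, $O(k\log(2+W/k))$ UAVs match the best $k$ UAVs for all convex nondecreasing costs at once.

Three questions remain open. We do not know whether adjustable altitude gives a bounded ratio in the plane with exactly $k\ge3$ UAVs. Our two-UAV ratio for the social cost is linear in $W$, and we have not determined the best possible ratio. Theorem \ref{t4} concerns the simultaneous guarantee, so $O(k)$ UAVs might suffice for one known path-loss exponent. We also note that the constants in our fleet bound are large and have not been optimized.

\appendices

\section{Lemma \ref{l1} and its proof}\label{app1}

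\begin{lemma}\label{l1}
Let $\x$ and $\x'$ differ at most in the report of user $i$, and let the cell $Q$ be approved at $\x'$. If $x_i\in B_Q$, then $Q$ is approved at $\x$. Otherwise some cell approved at $\x$ has its anchor strictly closer to $x_i$ than $a_Q$ is.
\end{lemma}

\begin{proof}
Let $Q$ have level $j$. We claim that a cell $P$ of level $j'\ge j$ is approved at $\x$ whenever $B_P$ contains both $B_Q$ and $x_i$.

Its window contains the report $x_i$. Every user outside $B_P$ at $\x$ is different from $i$, has the same report in both profiles, and is outside $B_Q$ at $\x'$. So, in passing from $Q$ at $\x'$ to $P$ at $\x$, the weight inside the window does not decrease. By their monotonicity, neither $\tau$ nor $\nu$ in (\ref{eq:test}) increases. This proves the claim.

If $x_i\in B_Q$, take $P=Q$. Otherwise put $D=\|x_i-a_Q\|>5\cdot2^j$. Choose $j'$ with $2^{j'}\le D<2^{j'+1}$, and let $P$ be the level-$j'$ cell that contains $x_i$. Then $j'\ge j$ and $\|x_i-a_P\|<2^{j'}\le D$. Every $v\in B_Q$ satisfies
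\begin{align*}
\|v-a_P\|&\le\|v-a_Q\|+\|a_Q-x_i\|+\|x_i-a_P\|\\
&<2D+2^{j'}<5\cdot2^{j'}.
\end{align*}
Thus the claim applies to $P$.
\end{proof}

\section{Lemma \ref{l2} and its proof}\label{app2}

\begin{lemma}\label{l2}
Mechanism \ref{m3} uses at most $(5h+7)\,m\,\Gamma(7)$ UAVs.
\end{lemma}

\begin{proof}
Write $\Gamma_0=\Gamma(7)$, so $\Gamma_0\le m$. If there are at most $2m$ distinct reports, at most $2m$ UAVs are used. Otherwise let $T$ be the least level with $\nu_T(N)\le2m$.

\emph{No cell below level $T-h$ is approved.}
The window of a level-$j$ cell meets at most $\Gamma_0\le m$ cells of level $j+h$. If the cell is approved, the second inequality in (\ref{eq:test}) gives $\nu_{j+h}(N)\le2m$. Hence $j+h\ge T$.

By (H2), all approved anchors are therefore anchors of level $T-h$. By (H3), a bounded set contains finitely many of them, so taking the closure adds no points.

\emph{Each level has at most $5m\Gamma_0$ approved cells.}
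Fix $j$. Let $H$ consist of the $3m$ heaviest occupied level-$j$ cells, or all occupied cells if there are fewer. Let $\sigma$ be the weight outside these cells.

For any level-$j$ cell $Q$, take $2m$ or fewer cells attaining $\tau_j(O_Q)$ and add the cells that meet $B_Q$. These are at most $3m$ cells, and they leave weight at most $\tau_j(O_Q)$ uncovered. Therefore $\sigma\le\tau_j(O_Q)$.

If a level-$j$ cell $P$ meets $B_Q$, then $\|a_Q-a_P\|\le6\cdot2^j$. So each cell meets at most $\Gamma_0$ windows of its level, and at most $3m\Gamma_0$ windows meet a cell of $H$.

Any other approved window contains a report from outside $H$, which forces $\sigma>0$. By (\ref{eq:test}), it contains weight at least $\sigma/(2m)$, all from outside $H$. Each user lies in at most $\Gamma_0$ level-$j$ windows, so there are at most $2m\Gamma_0$ such windows.

It follows that the levels $T-h,\dots,T$ supply at most $5m\Gamma_0(h+1)$ UAVs.

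\emph{Higher levels supply at most $2m\Gamma_0$ further UAVs.}
Consider the users $i$ whose chosen point $y_i$ has not yet been counted. Each such $y_i$ is the anchor of an approved cell of some level $j_i>T$. By Lemma \ref{l1} with $\x'=\x$, the window of this cell contains $x_i$, since $y_i$ is a nearest approved anchor.

Group these users by their level-$T$ cells. There are at most $2m$ groups. In one group, choose $i$ with the least level $j=j_i$. Every member $l$ has $\|x_l-x_i\|<2^{T+1}\le2^j$, and hence
\[
\|y_l-x_l\|\le\|y_i-x_l\|\le6\cdot2^j .
\]
Thus $y_l$ lies within $7\cdot2^j$ of $x_i$. By (H2), it is an anchor of level $j$, and distinct anchors lie in distinct cells. The group therefore accounts for at most $\Gamma_0$ UAVs.

Adding the two counts proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t4}}\label{app3}

\begin{proof}
Put $b=\lceil32\beta\rceil$, $\ell=\lfloor k/2\rfloor$ and $T=\lfloor\frac12\log_b(n/k)\rfloor$.

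If $T=0$, place the users at exactly $k$ distinct points. Taking $g(r)=r$ forces $|F|\ge k$, which suffices because $n/k<b^2$.

Suppose that $T\ge1$. Choose $\ell$ hubs at mutual distance at least $2$. For each hub $o$ and each $t=1,\dots,T$, place a group of $b^{2t}$ users at $o+(b^{-t},0)$. This takes at most $2\ell b^{2T}\le n$ users. Place the remaining users at one of the hubs. If $I$ is a rectangle, scale and translate the construction to fit, scaling the functions below accordingly.

Fix $t$, and let $g(r)=\max\{0,r-b^{-t-1}\}$. Let $F^*$ have a UAV above every hub and every group of index $t$, which makes $2\ell\le k$ UAVs. Only groups of smaller index contribute to its cost, so that cost is at most
\[
\ell\sum_{t'<t}b^{2t'}b^{-t'}\le2\ell b^{t-1}.
\]
A group of index $t$ with no UAV of $F$ within ground distance $b^{-t}/4$ contributes at least
\[
b^{2t}\big(b^{-t}/4-b^{-t-1}\big)\ge b^t/8
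\]
to the cost of $F$. At most $16\beta\ell/b\le\ell/2$ groups of index $t$ can be of this kind.

The discs of radius $b^{-t}/4$ around the groups are pairwise disjoint, over all hubs and all $t$. Therefore $|F|\ge\ell T/2=\Omega(k\log(2+n/k))$.
\end{proof}

\end{document}
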